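# Trap-Free Programming of Unitary Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many programmable interferometers realize an $N\times N$ unitary matrix by alternating tunable phase masks with fixed mixers. Finding the phases for a given target is a nonconvex problem. Simulations suggest that spurious local minima disappear soon after the number of masks exceeds the parameter-counting bound $N+1$. The usual explanation assumes that the Jacobian always has full rank, which is false at every depth. This paper considers independent Haar-distributed mixers. We prove that, with high probability, $N+N^{0.999}$ masks leave no spurious local minimum for any target. We also give a deterministic algorithm that reaches any target to accuracy $\delta$, from any initial phases, in $\mathrm{poly}(N)\log(1/\delta)$ iterations. The number of masks is optimal up to a factor $1+o(1)$. The proof adapts the layerwise Haar conditioning that Fletcher and Rangan used to analyze inference in deep networks.

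## I. Introduction

Cascades of phase masks and fixed mixers are used for optical mode conversion, photonic computing and quantum information processing [2]–[4]. This work considers the *programming* problem for such a network. The mixers are known, a target unitary matrix is given, and the phases are to be found.

For specially designed mixers, the phases come from explicit factorizations. These exist for meshes of balanced beam splitters [5] and, with $2N+5$ masks, for Fourier mixers [6]. For generic mixers one relies on numerical search. Saygin *et al.* [3] fitted random targets using random mixers, $N+1$ masks and repeated restarts. Taguchi *et al.* [7] observed that a few additional masks make local search much more reliable. Álvarez-Vizoso and Barral [8] proved that $N+1$ masks with independent Haar mixers almost surely miss some targets. To our knowledge, no published result excludes spurious local minima, or gives a polynomial-time programming algorithm, for generic mixers with $O(N)$ masks.

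The question is an instance of the *trap-free conjecture* in quantum control. Rabitz, Hsieh and Rosenthal [9] argued that control landscapes have no suboptimal local optima. The argument requires the map from controls to unitary matrices to have a surjective derivative. The conclusion has been proved for a two-level system [10], but there are counterexamples in general [11], and an argument that it holds generically [12] has been disputed [13]. Numerical work on alternating circuits places a transition near the parameter count [14]. Convergence theorems for variational circuits such as [15] concern a single state, a random initialization and heavy overparameterization.

In this work, we prove the trap-free property for networks with Haar mixers at the asymptotically optimal depth. Our main result (Theorem 1) shows that the map from phases to unitary matrices is *open*, including at its singular points. The parameterization therefore creates no local minimum for any objective.

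The main idea comes from the analysis of multi-layer vector approximate message passing (ML-VAMP) by Fletcher and Rangan [1], which builds on [16]. They write a deep network as a chain of Haar matrices and componentwise maps, and condition each matrix on the vectors it has acted on. What remains of each matrix is again Haar, so each signal splits into a predictable part and a fresh random part. An interferometer is also a chain of this type. The theorem of [1] does not apply to it, since our depth grows with $N$ and we need a statement about all phase settings. The conditioning, however, resolves the hardest case. When the residual is dominated by a few eigenvectors, the phases can steer those vectors into atypical configurations. We condition on their entire trajectories and build a descent direction from the remaining randomness.

The principle that second-order terms can make a map open at a singular point is from geometric control theory, in particular Agrachev and Sarychev [17]. Our contribution is to verify such a condition at all points simultaneously. We also use concentration of measure [19], matrix tail bounds [20], and a block form of the negative second moment argument of Tao and Vu [21].

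## II. Programming Algorithm

### A. Network Model

Let $V_1,\ldots,V_L\in U(N)$ be the mixers. For phases $\theta=(\theta_1,\ldots,\theta_L)\in\mathbb R^{NL}$, the network realizes
$$\Phi(\theta)=D_LV_L\cdots D_1V_1,\qquad D_\ell=\operatorname{diag}(e^{i\theta_\ell}).$$
Since $V_1$ can be absorbed into the target, this includes networks that begin with a mask.

Define the forward matrices $U_1=V_1$ and $U_{\ell+1}=V_{\ell+1}D_\ell U_\ell$. For a perturbation $y=(y_1,\ldots,y_L)$,
$$\Phi(\theta+y)=\Phi(\theta)\,e^{iX_L}\cdots e^{iX_1},\qquad X_\ell=U_\ell^*\operatorname{diag}(y_\ell)U_\ell. \tag{1}$$

Let $\mathcal H$ be the real space of traceless Hermitian matrices with the Frobenius inner product. Let $A_\ell y_\ell\in\mathcal H$ be the traceless part of $X_\ell$. The first- and second-order effects of $y$ are described by
$$Ay=\sum_\ell A_\ell y_\ell,\qquad C(y)=\frac i2\sum_{\ell>m}[X_\ell,X_m].$$
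For Hermitian $H$, define the quadratic form
$$Q_H(y)=\operatorname{tr}(HC(y))=-\sum_{\ell>m}\operatorname{Im}\operatorname{tr}(HX_\ell X_m). \tag{2}$$
It is unchanged when real multiples of the identity are added to the $X_\ell$.

### B. Algorithm Overview

As in [8], we measure error by the geodesic distance
$$\operatorname{dist}(S,T)=\min\{\|H\|_F: H=H^*,\ e^{iH}=S^*T\}.$$
It lies between $\|S-T\|_F$ and $\frac\pi2\|S-T\|_F$.

Put $L_0=N+3\lceil N^{599/600}\rceil$ and assume $L\ge L_0$. Let $\mathcal Y$ be the space of perturbations supported on the first $L_0$ layers whose entries sum to zero in each layer.

> **Algorithm 1** (Second-order programming)
>
> **Require:** a target $T\in U(N)$ and initial phases $\theta$. Repeat:
>
> 1. *Forward pass.* Compute $U_1,\ldots,U_L$.
> 2. *Reverse pass.* Propagate $T$ back to the input to obtain $\Phi(\theta)^*T$. Write its principal logarithm as $i(hI+\rho H)$, with $\rho\ge0$, $H\in\mathcal H$ and $\|H\|_F=1$.
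> 3. Add $h$ to every phase of the first mask. Stop if $\rho=0$.
> 4. Set $s=N^{-4}\sqrt\rho$. Find a unit vector $y\in\mathcal Y$ maximizing $Q_H(y)-s^{-4}\|Ay\|_F^2$.
> 5. Replace $\theta$ by $\theta+sy$.

Step 4 selects a direction whose first-order effect nearly cancels and whose second-order effect points toward the target. Each iteration needs one matrix logarithm and one leading eigenvector of a symmetric matrix of order $O(N^2)$.

## III. Landscape and Convergence Analysis

### A. Large System Model

We take the mixers to be independent and Haar distributed on $U(N)$, as in the random-mixer experiments of [3]. They are the only source of randomness. The target and the initial phases may depend on them arbitrarily.

### B. Main Result

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and $L\ge N+N^{0.999}$, the following hold with probability at least $1-e^{-cN}$.*

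*(a) For every target $T$ and every initial point $\theta^0$, the iterates of Algorithm 1 satisfy*
$$\operatorname{dist}(\Phi(\theta^k),T)\le\Big(1-\frac1{4N^{10}}\Big)^k\operatorname{dist}(\Phi(\theta^0),T).$$
*They converge to a point $\theta^\infty$ with*
$$\Phi(\theta^\infty)=T,\qquad \|\theta^\infty-\theta^0\|\le N^{11}\operatorname{dist}(\Phi(\theta^0),T)^{1/2}.$$

*(b) The map $\Phi$ is open. For every function $f:U(N)\to\mathbb R$, if $\theta$ is a local minimizer of $f\circ\Phi$, then $\Phi(\theta)$ is a local minimizer of $f$.*

*Proof.* See Appendix E. ∎

The leading term $N$ cannot be reduced. After redundant global phases are removed, $L$ masks have $L(N-1)+1$ parameters. For $L\le N$ the image of $\Phi$ therefore has measure zero, and both conclusions fail.

## IV. Examples

*Standard objectives.* The only local minimizer of $\|S-T\|_F^2$ on $U(N)$ is $S=T$, since any eigenvalue of $T^*S$ other than $1$ can be rotated toward $1$. By Theorem 1, every local minimum of $\|\Phi(\theta)-T\|_F^2$ is thus an exact solution.

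The same holds, up to a global phase, for the infidelity $1-|\operatorname{tr}T^*S|^2/N^2$. Indeed, at a local minimizer we may change the phase of $T$ to make the trace nonnegative. The point then locally maximizes $\operatorname{Re}\operatorname{tr}T^*S$, and so locally minimizes $\|S-T\|_F^2$.

*Singular points.* Theorem 1 cannot be deduced from surjectivity of the derivative. Call a unit vector *flat* if its entries have equal modulus. By the Sinkhorn normal form of Idel and Wolf [18], every unitary $V_\ell$ maps some flat vector $x_\ell$ to a flat vector. Choose the masks so that $D_\ell V_\ell x_\ell=x_{\ell+1}$. Then $U_\ell x_1$ is flat for every $\ell$, so $x_1x_1^*-I/N$ is orthogonal to every $X_\ell$. For $N\ge2$, singular points therefore exist for all mixers and all depths.

## V. Conclusions

We have shown that a random unitary network with $(1+o(1))N$ masks has no traps and can be programmed in polynomially many steps. The result is asymptotic. The exponents are not optimized, and the value of $N_0$ given by the proof is far beyond practical sizes. Three questions remain open: whether a bounded number of extra masks suffices, whether one repeated mixer suffices, and whether ordinary gradient descent converges in polynomial time.

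## Appendix A: Notation and Probabilistic Tools

Throughout, $N$ is large and $c$ denotes positive absolute constants. We write $f\lesssim g$ if $f\le(\log N)^{O(1)}g$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The adjoint of a real-linear map is denoted by $\mathsf T$, and quadratic forms are identified with symmetric matrices. We often use the fact that a matrix $B$ has at most $\|B\|_1/x$, and at most $\|B\|_F^2/x^2$, singular values above $x$.

Set
$$M=N^{1/600},\quad b=\lceil N/M\rceil,\quad \beta=M^{-3},\quad N'=N-\lceil\beta N\rceil,\quad \sigma=M^{-4},\quad t=\sqrt N\log N .$$
In Appendices A–D we take $L=L_0=N+3b$. The first $2b$ layers are the *signal layers*, and the other $N+b$ are the *correction layers*. We write $A=[A_{\rm s},A_{\rm c}]$ and $y=(y_{\rm s},y_{\rm c})$ accordingly.

For fixed $\theta$, the matrices $U_\ell$ are independent and Haar. Tuples of matrices carry the metric $d(U,U^\circ)^2=\sum_\ell\|U_\ell-U_\ell^\circ\|_F^2$. The columns of $A$ are the matrices $uu^*-I/N$, where $u^*$ ranges over the rows of the $U_\ell$. Hence the maps built from two tuples satisfy
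$$\|A-A^\circ\|_F\le2d(U,U^\circ). \tag{3}$$

An event has *overwhelming probability* if it fails with probability at most $\exp(-cN^2\log^2N)$. This property survives a union bound over $\exp(O(N^2\log N))$ events.

*Concentration.* A 1-Lipschitz function of any number of independent Haar matrices in $U(n)$ deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2}$ [19].

**Lemma 1.** *Let $n\ge N/2$, and let $\mathcal E\subset U(n)^L$ have Haar probability at least $N^{-5}$. With overwhelming probability, a Haar tuple is within distance $t$ of a point of $\mathcal E$.*

*Proof.* The distance to $\mathcal E$ is 1-Lipschitz and vanishes with probability at least $N^{-5}$, so its mean is at most $1$. Apply concentration with $x=t/2$. ∎

*Matrix tails.* Let $S_\ell$ be independent positive semidefinite matrices of order $k$ with $\sum\mathbb ES_\ell=\mu I$ and $\|\sum\mathbb ES_\ell^2\|\le v$. Then
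$$\mathbb P\Big(\lambda_{\min}\Big(\sum S_\ell\Big)\le\mu/2\Big)\le k\,e^{-\mu^2/(8v)}. \tag{4}$$
This follows from the master tail bound of [20] and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$. If $\|S_\ell\|\le1$, the matrix Chernoff bound [20] also gives $\mathbb P(\|\sum S_\ell\|\ge x)\le k(e\mu/x)^x$ for $x\ge\mu$.

*Moments.* For a uniform unit vector $u\in\mathbb C^n$ and Hermitian $X$,
$$\mathbb E(u^*Xu)^2=\frac{\|X\|_F^2+(\operatorname{tr}X)^2}{n(n+1)}. \tag{5}$$
If $X$ is traceless, writing $u$ as a normalized Gaussian vector gives $\mathbb E(u^*Xu)^4=O(\|X\|_F^4/n^4)$.

By (5), $\mathbb EA_\ell A_\ell^{\mathsf T}=I/(N+1)$ on $\mathcal H$. Since $\|A_\ell\|\le1$, the Chernoff bound yields
$$\mathbb P(\|A\|>\log N)\le N^{-10}. \tag{6}$$

## Appendix B: The Correction Layers

We first show that the correction layers are typically well conditioned, even if a few phases in each layer are unavailable.

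**Lemma 2.** *For each correction layer, fix a set $\Lambda_\ell$ of $N'$ coordinates. Let $B$ be $A_{\rm c}$ restricted to these coordinates. With probability at least $3/4$, $\|B^{\mathsf T}X\|\ge2\sigma\|X\|_F$ for all $X\in\mathcal H$.*

*Proof.* Let $R$ be the orthogonal projection onto a fixed $k$-dimensional subspace of $\mathcal H$, and put $\alpha=k/(N(N+1))$. For one block $B_\ell$, the matrix $\Gamma=B_\ell^{\mathsf T}RB_\ell$ has entries $\Gamma_{aa'}=\langle u_au_a^*,R(u_{a'}u_{a'}^*)\rangle$. We have $0\le\Gamma_{aa}\le1$ and
$$\mathbb E\Gamma_{aa}=\alpha,\qquad \operatorname{var}\Gamma_{aa}=O(1/N),\qquad \mathbb E\Gamma_{aa'}^2\le\frac{2\alpha}{N(N-1)}\quad(a\ne a'). \tag{7}$$
The first two statements follow from (5) and concentration. For the third, condition on $u_{a'}$ and apply (5) in its orthogonal complement. The compression of $R(u_{a'}u_{a'}^*)$ to that complement has trace $-\Gamma_{a'a'}$ and squared Frobenius norm at most $\Gamma_{a'a'}$. In particular, $\mathbb E\|\Gamma-\alpha I\|_F^2=O(1)$.

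*The first $N$ blocks.* Let $B'$ consist of these blocks and let $\lambda=\beta^2$. For a given block, let $R$ project onto the orthogonal complement of the columns of the other $N-1$ blocks. This projection is independent of the given block, and $\alpha\ge\beta/2$. The expected number of eigenvalues of $\Gamma$ below $\beta/4$ is therefore $O(\beta^{-2})$.

By the Schur complement formula, the corresponding diagonal block of $(B'^{\mathsf T}B'+\lambda I)^{-1}$ is at most $(\Gamma+\lambda I)^{-1}$. Hence the expected number of eigenvalues of $B'^{\mathsf T}B'$ below $\lambda$ is at most
$$2\lambda\,\mathbb E\operatorname{tr}(B'^{\mathsf T}B'+\lambda I)^{-1}\le2\lambda N\Big(\frac{4N}\beta+O\Big(\frac1{\beta^2\lambda}\Big)\Big)=O(\beta N^2).$$
Also $\dim\mathcal H-NN'=O(\beta N^2)$. So, with probability at least $0.9$, $B'B'^{\mathsf T}$ has $O(\beta N^2)$ eigenvalues below $\beta^2$.

*The last $b$ blocks.* Call these $B''$. Condition on such a $B'$, and now let $R$ project onto the span of its eigenvectors just counted, so that $\alpha=O(\beta)$. On the range of $R$, the matrices $S_\ell=RB_\ell B_\ell^{\mathsf T}R$ satisfy $\sum\mathbb ES_\ell=\mu I$ with $\mu\ge1/(2M)$. For a unit $X$ in that range, put $x_a=u_a^*Xu_a$. Hölder's inequality and (7) give
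$$\mathbb E\|S_\ell X\|_F^2=\sum_{a,a'}\mathbb E\,x_ax_{a'}\Gamma_{aa'}\le O(N^{-2})\sum_{a,a'}(\mathbb E\Gamma_{aa'}^2)^{1/2}=O(\sqrt\beta/N).$$
Thus (4) applies with $v=O(M^{-5/2})$. With probability $1-o(1)$, $\|B''^{\mathsf T}RX\|\ge\|RX\|_F/(2\sqrt M)$ for all $X$.

On these events and the event $\|B''\|\le\log N$ from (6),
$$\|(I-R)X\|_F\le M^3\|B'^{\mathsf T}X\|,\qquad \|RX\|_F\le2\sqrt M\big(\|B''^{\mathsf T}X\|+\log N\,\|(I-R)X\|_F\big).$$
Therefore $\|X\|_F\lesssim M^{7/2}\|B^{\mathsf T}X\|$, which implies the claim. ∎

## Appendix C: A General Second-Order Result

Theorem 1 will follow from a statement that does not involve a target.

**Theorem 2.** *With probability at least $1-e^{-cN}$, for every $\theta$ and every $H\in\mathcal H$ there is a unit vector $y$ such that*
$$Ay=0,\qquad Q_H(y)\ge N^{-2}\|H\|_F.$$

Let $\mathcal U$ be the event that every square submatrix of order $q=\lceil\beta N\rceil$ of every $V_\ell$ has norm at most $1/4$. For fixed unit vectors, $\mathbb P(|x^*V_\ell x'|>1/8)\le e^{-(N-1)/64}$. A union bound over the $L\binom Nq^2$ submatrices and over $1/4$-nets of their unit spheres involves $e^{o(N)}$ terms. Hence $\mathbb P(\mathcal U)\ge1-e^{-cN}$.

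Kernels are not continuous under perturbation, so we prove the following robust statement at a fixed point.

**Lemma 3.** *Fix $\theta$ and $0\ne H\in\mathcal H$. With overwhelming probability, either $\mathcal U$ fails or the following holds. For every linear map $\tilde A:\mathbb R^{NL}\to\mathcal H$ with $\|\tilde A-A\|_F\le1$, there is a unit vector $y\in\ker\tilde A$ with $Q_H(y)\ge2N^{-2}\|H\|_F$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Take a grid of mesh $N^{-10}$ for each phase, and an $N^{-10}$-net of the unit sphere of $\mathcal H$. There are $\exp(O(N^2\log N))$ pairs, so with probability $1-e^{-cN}$ the conclusion of Lemma 3 holds at all of them.

Moving from an arbitrary pair $(\theta,H)$ with $\|H\|_F=1$ to the nearest net pair changes each $U_\ell$ by at most $2N^{-9}$ in operator norm. By (2) and (3), it changes $A$ by at most $1$ in Frobenius norm and $Q_H$ by at most $N^{-2}$ in operator norm. Apply Lemma 3 at the net pair, with $\tilde A$ equal to the map $A$ at $\theta$. ∎

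## Appendix D: Proof of Lemma 3

### A. Overview and Common Estimates

We construct a linear map $Y$ whose range nearly lies in $\ker\tilde A$ and on which $Q_H$ is mostly positive. We then apply the orthogonal projection $\Pi$ onto $\ker\tilde A$.

By Lemmas 1 and 2, (3), (6) and a union bound over the sets $\Lambda_\ell$, the following hold with overwhelming probability.

- **(G1)** Some tuple $U^\circ$ within distance $t$ of $U$ has $\|A^\circ\|\le\log N$.
- **(G2)** For every choice of the sets $\Lambda_\ell$, the restriction of $A_{\rm c}$ is within $2t$, in Frobenius norm, of a map onto $\mathcal H$ whose singular values are all at least $2\sigma$.

We assume both from now on.

*Projection onto the kernel.* By (G2), the number of singular values of $\tilde A$ below $\sigma$ is $\lesssim NM^8$. Splitting the row space of $\tilde A$ at $\sigma$ gives, for every $Y$,
$$\|(I-\Pi)Y\|_F\lesssim M^4\|\tilde AY\|_F+\sqrt N M^4\|Y\|. \tag{8}$$

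*Size of the quadratic form.* Let $H$ be any Hermitian matrix. Each pair $\ell>m$ is separated by exactly one pair of sibling dyadic intervals of layers. Define
$$Gy=\Big(\sum_{\ell\in\mathcal I}(A_\ell y_\ell)\,|H|^{1/2}\Big)_{\mathcal I},$$
where $\mathcal I$ ranges over these intervals. By (2), $Q_H=G^{\mathsf T}\mathcal JG$, where $\|\mathcal J\|\le1$ and $\mathcal J$ does not depend on $U$.

Each layer belongs to $O(\log N)$ intervals, and $\sum_a\|(u_au_a^*-I/N)|H|^{1/2}\|_F^2\le4\|H\|_1$. So, for every tuple,
$$\|Q_H\|_1\le\|G\|_F^2\lesssim N\|H\|_1. \tag{9}$$
If $d(U,U^\circ)\le t$ and $\|A^\circ\|\lesssim1$, then also
$$\|G^\circ\|^2\lesssim\|H\|,\qquad\|G-G^\circ\|_F^2\lesssim N\|H\|. \tag{10}$$
Use (G1) and discard the top $N$ right singular vectors of $G-G^\circ$. This shows that
$$|Q_H(y)|\lesssim\|H\|\,\|y\|^2\quad\text{on a subspace of codimension at most }N. \tag{11}$$

We return to the matrix $H$ of Lemma 3, scale it so that $\|H\|=1$, and consider two cases.

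### B. Residuals with $\|H\|_1\ge M^{29}$

Define the antisymmetric operator $JX=\frac i2[X,H]$ on $\mathcal H$, so that
$$Q_H(y)=\sum_{\ell>m}\langle A_\ell y_\ell,JA_my_m\rangle.$$
Let $J=\Omega|J|$ be its polar decomposition. Since the eigenvalues $h_i$ of $H$ sum to zero,
$$\|J\|_1=\tfrac12\sum_{i,j}|h_i-h_j|\ge\tfrac12N\|H\|_1.$$
For a Haar tuple, define $Y:\mathcal H\to\mathbb R^{NL}$ by
$$y_\ell=A_\ell^{\mathsf T}X\ \ (\ell\le b),\qquad y_\ell=A_\ell^{\mathsf T}\Omega X\ \ (b<\ell\le2b),\qquad y_{\rm c}=-A_{\rm c}^\dagger A_{\rm s}y_{\rm s},$$
where $\dagger$ is the pseudoinverse.

If $A_{\rm c}$ is onto, then $AY=0$. The interaction between signal and correction layers, $\langle A_{\rm c}y_{\rm c},JA_{\rm s}y_{\rm s}\rangle$, then vanishes by antisymmetry. Thus $\operatorname{tr}(Y^{\mathsf T}Q_HY)=\tau_{\rm s}+\tau_{\rm c}$, where the two terms come from pairs of signal layers and pairs of correction layers.

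Pairs within one half of the signal layers contribute zero to $\mathbb E\tau_{\rm s}$, because $\operatorname{tr}J=\operatorname{tr}(\Omega^{\mathsf T}J\Omega)=0$. The remaining pairs give
$$\mathbb E\tau_{\rm s}=\frac{b^2}{(N+1)^2}\|J\|_1\ge\frac{N\|H\|_1}{3M^2}.$$
Since $|\tau_{\rm s}|\le N^3$, we have $\tau_{\rm s}\ge\frac12\mathbb E\tau_{\rm s}$ with probability at least $N^{-3}$. By (6), we may also require $\|A_{\rm s}\|\le\log N$ at negligible cost.

Now condition on the signal layers. With probability at least $1/2$, all singular values of $A_{\rm c}$ lie in $[2\sigma,\log N]$. Reversing the order of the correction matrices preserves this event and their joint law, and it changes the sign of $\tau_{\rm c}$. Consequently, with probability at least $N^{-5}$,
$$\|A\|\lesssim1,\qquad AY=0,\qquad\|Y\|\lesssim M^4,\qquad\operatorname{tr}(Y^{\mathsf T}Q_HY)\ge\frac{N\|H\|_1}{6M^2}. \tag{12}$$

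By Lemma 1, with overwhelming probability the actual tuple $U$ is within distance $t$ of a tuple $U^\circ$ satisfying (12). Let $Y$ be the map built from $U^\circ$. Then $\|\tilde AY\|_F\lesssim\sqrt NM^4$, so (8) and (10) give
$$\|G\Pi Y-G^\circ Y\|_F\le\|G-G^\circ\|_F\|Y\|+\|G^\circ\|\,\|(I-\Pi)Y\|_F\lesssim\sqrt NM^8.$$
By (9), both $G\Pi Y$ and $G^\circ Y$ have Frobenius norm $\lesssim M^4\sqrt{N\|H\|_1}$. Hence
$$\big|\operatorname{tr}(Y^{\mathsf T}\Pi Q_H\Pi Y)-\operatorname{tr}(Y^{\mathsf T}Q_H^\circ Y)\big|\lesssim NM^{12}\|H\|_1^{1/2}.$$
This is negligible compared with the bound in (12), since $\|H\|_1\ge M^{29}$. Finally, $\|\Pi Y\|_F^2\lesssim N^2M^8$. Some unit vector $y\in\ker\tilde A$ therefore has $Q_H(y)\ge\|H\|_1/(NM^{11})\ge2N^{-2}\|H\|_F$.

### C. Residuals with $\|H\|_1<M^{29}$

Here the preceding error bound can exceed the signal, and we use the conditioning method of [1]. Set
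$$K=\lceil M^{89}\rceil,\quad r=\lceil M^{129}\rceil,\quad n=N-r,\quad p=r^2M^{11},\quad\eta=\frac r{\beta N},\quad\gamma=\frac1{8KM^2}.$$
By Haar invariance, we may work in an eigenbasis of $H$, ordered so that $1=|h_1|\ge|h_2|\ge\cdots$. Write $H=H'+H''$, where $H'$ keeps the first $r$ eigenvalues. Then $\|H''\|\le M^{29}/r$.

*Step 1: Conditioning.* Let $F_\ell$ be the first $r$ columns of $U_\ell$. These are the trajectories of the leading eigenvectors through the network. Given all the $F_\ell$,
$$U_\ell=[F_\ell,\ F_\ell^\perp W_\ell],$$
where $F_\ell^\perp$ is an orthonormal completion of $F_\ell$ and the $W_\ell$ are independent Haar matrices in $U(n)$.

Let $f_{\ell a}$ be row $a$ of $F_\ell$, and let $\Lambda_\ell$ index the $N'$ rows of smallest norm. Then $\|f_{\ell a}\|^2\le\eta$ for $a\in\Lambda_\ell$. The map $Y$ will use only these coordinates. Define
$$\Sigma_\ell=\sum_{a\in\Lambda_\ell}(1-\|f_{\ell a}\|^2)f_{\ell a}^*f_{\ell a}.$$
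On $\mathcal U$,
$$\Sigma_\ell+\Sigma_{\ell+1}\succeq I/32. \tag{13}$$
To see this, take a unit $v\in\mathbb C^r$, and put $x=F_\ell v$ and $x'=F_{\ell+1}v=V_{\ell+1}D_\ell x$. If the restrictions of $x$ to $\Lambda_\ell$ and of $x'$ to $\Lambda_{\ell+1}$ both had norm at most $1/4$, then $1=x'^*V_{\ell+1}D_\ell x\le3/4$. Since $\eta\le1/2$, (13) follows.

Property (13) depends only on the $F_\ell$. We fix any values satisfying it. All probabilities below refer to the $W_\ell$.

*Step 2: An ideal path.* Let $z_\ell=U_\ell^*\operatorname{diag}(y_\ell)F_\ell$ be the first $r$ columns of $X_\ell$. Its upper and lower blocks are
$$z_\ell^{\rm up}=F_\ell^*\operatorname{diag}(y_\ell)F_\ell,\qquad z_\ell^{\rm low}=W_\ell^*F_\ell^{\perp*}\operatorname{diag}(y_\ell)F_\ell.$$
For $y_\ell$ supported on $\Lambda_\ell$, we have $\|z_\ell\|_F^2\le\eta\|y_\ell\|^2$. Put $\omega(z,z')=-\operatorname{Im}\operatorname{tr}(\operatorname{diag}(h_1,\ldots,h_r)z^*z')$. Then
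$$Q_{H'}(y)=\mathcal A(z):=\sum_{\ell>m}\omega(z_\ell,z_m).$$

The domain of $Y$ will be the space of $\xi=(\xi_1,\ldots,\xi_K)\in(\mathbb C^n)^K$, of real dimension $2nK$. For $j=1,\ldots,b$, set
$$\zeta_j=\sum_{k=1}^Ke^{2\pi ih_1kj/b}\xi_k.$$
Let $\bar z_{2j}$ have lower block $\zeta_je_1^*/n$ and zero upper block, and let all other $\bar z_\ell$ vanish. Then $\sum_\ell\bar z_\ell=0$. Summing geometric series and using orthogonality of the frequencies gives
$$\mathcal A(\bar z)=\frac b{2n^2}\sum_{k=1}^K\cot\Big(\frac{\pi k}b\Big)\|\xi_k\|^2\ge\gamma\|\xi\|^2. \tag{14}$$

*Step 3: Following the path.* Put $v_j=(\Sigma_{2j-1}+\Sigma_{2j})^{-1}e_1$, so that $\|v_j\|\le32$. For $\ell\in\{2j-1,2j\}$ and $a\in\Lambda_\ell$, define
$$y_{\ell a}=2\operatorname{Re}\big[\overline{f_{\ell a}v_j}\,(F_\ell^\perp W_\ell\zeta_j)_a\big].$$
Row $a$ of $F_\ell^\perp$ has squared norm $1-\|f_{\ell a}\|^2$. We have $\mathbb EW^*BW=(\operatorname{tr}B/n)I$, and terms containing two conjugated factors of $W$ have mean zero. Therefore
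$$\mathbb Ez_\ell^{\rm low}=\zeta_jv_j^*\Sigma_\ell/n,\qquad\mathbb E(z_{2j-1}^{\rm low}+z_{2j}^{\rm low})=\zeta_je_1^*/n. \tag{15}$$
Also $\mathbb E\|y_\ell\|^2=O(\|\zeta_j\|^2/n)$, so $\mathbb E\|y_{\rm s}\|^2=O(\|\xi\|^2)$.

Let $A^\perp$ be $A$ restricted to the sets $\Lambda_\ell$ and projected onto the traceless matrices supported on the lower right $n\times n$ block. Define
$$y_{\rm c}=-(A_{\rm c}^\perp)^\dagger_\sigma A_{\rm s}^\perp y_{\rm s},$$
where the pseudoinverse discards singular values below $\sigma$. This completes the definition of the real-linear map $Y:\xi\mapsto y$.

We now regard $z_\ell$ and $\bar z_\ell$ as linear maps of $\xi$, and their Frobenius norms are those of these maps.

The substitution $W_\ell\mapsto-W_\ell$ preserves the distribution and leaves $A^\perp$ unchanged. In a signal layer, it changes the sign of $y_\ell$. The terms of $A_{\rm s}^\perp y_{\rm s}$ are therefore orthogonal in expectation, and
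$$\mathbb E\|Y\|_F^2\lesssim NKM^8,\qquad\sum_\ell\mathbb E\|z_\ell\|_F^2\le\eta\,\mathbb E\|Y\|_F^2\lesssim p.$$
In a correction layer, the substitution leaves $Y$ unchanged and changes the sign of $z_\ell^{\rm low}$. So the lower blocks of the correction layers are also orthogonal in expectation.

Let $E_q=\sum_{\ell\le q}(z_\ell-\bar z_\ell)$. The lower blocks of the signal layers are independent, and by (15) their means match $\bar z$ over each complete pair. An incomplete pair adds just one term. Hence $\mathbb E\|E_q^{\rm low}\|_F^2\lesssim p$ for every $q$. By Markov's inequality, with probability at least $1/2$,
$$\|Y\|_F^2\lesssim NKM^8,\qquad\sum_q\|E_q^{\rm low}\|_F^2\lesssim Np,\qquad\|E_L^{\rm low}\|_F^2\lesssim p. \tag{16}$$

*Step 4: Transfer to the actual matrices.* By Lemma 1, with overwhelming probability $W$ is within distance $t$ of a tuple $W^\circ$ satisfying (16). Let $Y$ be built from $W^\circ$, and mark other quantities built from $W^\circ$ with a circle.

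By (G2) and (3), the number of singular values of $A_{\rm c}^{\circ\perp}$ below $\sigma$ is $\lesssim NM^8=o(NK)$. This also bounds the rank of $A^{\circ\perp}Y$. We can thus restrict $\xi$ to a subspace of dimension at least $nK$ on which
$$\|Y\|\lesssim M^4\quad\text{and the lower right block of }\textstyle\sum_\ell X_\ell^\circ\text{ vanishes}.$$
Here we have discarded the top quarter of the singular directions of $Y$, the row space of $A^{\circ\perp}Y$, and one direction for the trace. All maps are restricted to this subspace from now on.

As a map of $y$ supported on the $\Lambda_\ell$, any partial sum of the upper blocks has squared Frobenius norm at most
$$\sum_\ell\sum_{a\in\Lambda_\ell}\|f_{\ell a}\|^4\le Lr\eta\lesssim r^2M^3.$$
Replacing $W^\circ$ by $W$, with $y$ held fixed, changes any partial sum of the lower blocks by a map of squared Frobenius norm at most $\eta t^2\lesssim rM^3$. Composing with $Y$ and using (16), we obtain for both $W^\circ$ and $W$
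$$\sum_\ell\big(\|z_\ell\|_F^2+\|\bar z_\ell\|_F^2\big)\lesssim p,\qquad\sum_q\|E_q\|_F^2\lesssim Np,\qquad\|E_L\|_F^2\lesssim p. \tag{17}$$
Since the lower right block vanishes and $\sum\bar z_\ell=0$, we have $\|A^\circ Y\|_F^2\le2\|E_L^\circ\|_F^2\lesssim p\le N$. Thus $\|\tilde AY\|_F\lesssim\sqrt NM^4$, and (8) gives
$$\|(I-\Pi)Y\|_F\lesssim\sqrt NM^8. \tag{18}$$

*Step 5: Counting dimensions.* For the actual matrices, write
$$Q_H(\Pi Y\xi)=\mathcal A(\bar z)+\big[\mathcal A(z)-\mathcal A(\bar z)\big]+\big[Q_{H'}(\Pi Y\xi)-Q_{H'}(Y\xi)\big]+Q_{H''}(\Pi Y\xi).$$
We show that each of the last three terms is at most $\gamma\|\xi\|^2/4$ in absolute value on a subspace of codimension $o(NK)$.

The first equals
$$\sum_\ell\omega(z_\ell,E_{\ell-1})+\sum_m\omega(E_L-E_m,\bar z_m).$$
By (17) and the Cauchy–Schwarz inequality, its nuclear norm is $\lesssim\sqrt N\,p$. Since $\sqrt N=M^{300}$, the required codimension is $\lesssim\sqrt N\,p/\gamma\lesssim NKM^{-29}$.

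For the second, split $Q_{H'}$ spectrally at absolute value $x=M^{30}/K$. By (9), the part above $x$ has rank $\lesssim NM^{29}/x=NK/M$. Its contribution vanishes on a subspace of codimension at most twice that rank. By (18), the part below $x$ contributes a form of Frobenius norm $\lesssim x\sqrt NM^{12}$. The further codimension needed is $\lesssim x^2NM^{24}/\gamma^2\lesssim NM^{88}\le NK/M$.

For the third, (11) gives a bound $\lesssim M^{37}r^{-1}\|\xi\|^2\le M^{-92}\|\xi\|^2$ on a subspace of codimension at most $N$. This suffices because $\gamma$ has order $M^{-91}$.

The three subspaces have a common unit vector $\xi$. By (14), $Q_H(\Pi Y\xi)\ge\gamma/4$, while $\|\Pi Y\xi\|^2\lesssim M^8$. Normalizing gives a unit vector $y\in\ker\tilde A$ with $Q_H(y)\ge M^{-100}$. Since $\|H\|_F\le\sqrt N$, this is at least $2N^{-2}\|H\|_F$, which completes the proof of Lemma 3. ∎

## Appendix E: Proof of Theorem 1

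For large $N$ we have $L_0\le N+N^{0.999}$ and $L_0\le2N$. Work on the event of Theorem 2 for the first $L_0$ layers, and consider one iteration with $\rho>0$.

Subtracting the mean from each $y_\ell$ leaves $Ay$ and $Q_H(y)$ unchanged and does not increase $\|y\|$. By Theorem 2, the maximum in step 4 is therefore at least $N^{-2}$. For unit $y\in\mathcal Y$,
$$|Q_H(y)|\le\|C(y)\|_F\le\sum_{\ell>m}\|y_\ell\|\|y_m\|\le N.$$
The selected vector thus satisfies
$$Q_H(y)\ge N^{-2},\qquad\|Ay\|_F\le s^2\sqrt N.$$
Since $\rho\le\pi\sqrt N$, we have $s=O(N^{-15/4})$. Also $\sum X_\ell=Ay$ and $\sum\|X_\ell\|_F\le\sqrt{2N}$. Expanding the product in (1), with errors in Frobenius norm,
$$e^{isX_L}\cdots e^{isX_1}=I+isAy-\tfrac12s^2(Ay)^2+is^2C(y)+O(s^3N^{3/2})=e^{is^2C(y)}+O(s^3N^{3/2}).$$

The map $X\mapsto e^{iX}$ is 1-Lipschitz from the Frobenius norm to the geodesic distance. After steps 3 and 5, the distance to the target is therefore at most
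$$\|\rho H-s^2C(y)\|_F+O(s^3N^{3/2})\le\rho-\frac{s^2}{N^2}+\frac{s^4N^2}{2\rho}+O(s^2N^{-9/4})\le\rho\Big(1-\frac1{4N^{10}}\Big).$$
The distance before the iteration was $(Nh^2+\rho^2)^{1/2}\ge\rho$. This proves the convergence rate.

Let $\delta_k=\operatorname{dist}(\Phi(\theta^k),T)$. Iteration $k$ moves the phases by at most $\sqrt N|h|+s\le\delta_k+N^{-4}\sqrt{\delta_k}$. The total displacement is at most
$$4N^{10}\delta_0+8N^6\sqrt{\delta_0}\le N^{11}\sqrt{\delta_0}.$$
This proves (a).

By (a), the image of any neighborhood of $\theta^0$ contains a neighborhood of $\Phi(\theta^0)$. So $\Phi$ is open, and a local minimizer of $f\circ\Phi$ maps to a local minimizer of $f$. This proves (b). ∎

## References

[1] A. K. Fletcher and S. Rangan, "Inference in deep networks in high dimensions," arXiv:1706.06549, 2017.

[2] J.-F. Morizur *et al.*, "Programmable unitary spatial mode manipulation," *J. Opt. Soc. Am. A*, vol. 27, p. 2524, 2010.

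[3] M. Yu. Saygin *et al.*, "Robust architecture for programmable universal unitaries," *Phys. Rev. Lett.*, vol. 124, 010501, 2020.

[4] K. Zelaya, M. Markowitz, and M.-A. Miri, "The Goldilocks principle of learning unitaries by interlacing fixed operators with programmable phase shifters on a photonic chip," *Sci. Rep.*, vol. 14, 10950, 2024.

[5] B. A. Bell and I. A. Walmsley, "Further compactifying linear optical unitaries," *APL Photonics*, vol. 6, 070804, 2021.

[6] V. Girouard and N. Quesada, "Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform," *J. Opt. Soc. Am. B*, vol. 43, pp. A66–A73, 2026.

[7] Y. Taguchi *et al.*, "Iterative configuration of programmable unitary converter based on few-layer redundant multiplane light conversion," *Phys. Rev. Applied*, vol. 19, 054002, 2023.

[8] J. Álvarez-Vizoso and D. Barral, "Universality of layered programmable decompositions by Fourier absorption," arXiv:2510.19397.

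[9] H. Rabitz, M. Hsieh, and C. Rosenthal, "Quantum optimally controlled transition landscapes," *Science*, vol. 303, pp. 1998–2001, 2004.

[10] A. Pechen and N. Il'in, "Trap-free manipulation in the Landau–Zener system," *Phys. Rev. A*, vol. 86, 052117, 2012.

[11] P. de Fouquieres and S. G. Schirmer, "A closer look at quantum control landscapes and their implication for control optimization," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 16, 1350021, 2013.

[12] B. Russell, H. Rabitz, and R.-B. Wu, "Control landscapes are almost always trap free: a geometric assessment," *J. Phys. A*, vol. 50, 205302, 2017.

[13] D. V. Zhdanov, "Comment on 'Control landscapes are almost always trap free: a geometric assessment'," *J. Phys. A*, vol. 51, 508001, 2018.

[14] B. T. Kiani, S. Lloyd, and R. Maity, "Learning unitaries by gradient descent," arXiv:2001.11897, 2020.

[15] X. You, S. Chakrabarti, and X. Wu, "A convergence theory for over-parameterized variational quantum eigensolvers," arXiv:2205.12481, 2022.

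[16] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, pp. 6664–6684, 2019.

[17] A. A. Agrachev and A. V. Sarychev, "Abnormal sub-Riemannian geodesics: Morse index and rigidity," *Ann. Inst. H. Poincaré C*, vol. 13, pp. 635–690, 1996.

[18] M. Idel and M. M. Wolf, "Sinkhorn normal form for unitary matrices," *Linear Algebra Appl.*, vol. 471, pp. 76–84, 2015.

[19] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, no. 78, 2013.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[21] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: Universality of ESDs and the circular law," *Ann. Probab.*, vol. 38, pp. 2023–2065, 2010.
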